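\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{researchproblem}{Research Problem}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}

\title{Quantum MDS Codes in Every Local Dimension\\ Above a Singly Exponential Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a quantum maximum distance separable (QMDS) code $[\![n,k,d]\!]_D$, with $d\ge2$ and $k=n-2d+2\ge 0$, exists for every integer $D\ge(2N)^{500N^3}$, where $N=n+k$. The same condition gives absolutely maximally entangled states of $N$ parties, for even as well as odd $N$. No assumption is made on the prime factors of $D$. Existence for all sufficiently large $D$ was known from Keevash's work on designs, without a numerical threshold. Our result rests on a classical one: an MDS code of length $n$ with $q^t$ words exists over every alphabet of size $q\ge(2n)^{4000t^3}$. For fixed $t$ this bound is polynomial in $n$, which extends the Chowla--Erd\H{o}s--Straus theorem on orthogonal Latin squares from $t=2$ to every $t$. The quantum threshold is not polynomial in $n$, even at fixed distance.
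\end{abstract}

\section{Introduction}

A quantum code that stores $k$ systems of dimension $D$ in $n$ such systems, and survives the loss of any $d-1$ of them, obeys the quantum Singleton bound $k\le n-2d+2$~\cite{Rains}. The codes that reach equality are the QMDS codes. Every vector in such a code has maximally mixed marginals on $d-1$ parties, and no larger subspace has this property. For $k=0$ they are the absolutely maximally entangled (AME) states of an even number of parties.

Huber and Grassl~\cite{HG} arranged QMDS codes into families with a common value of $N=n+k$. They proved that for $d\ge3$ and every integer $D$,
\begin{equation}\label{eq:HG}
 N\le 2(D^2-1)\,,
\end{equation}
and asked for the highest distance that can be reached within a family. We call a family \emph{complete} if all its members exist, up to the AME state of $N$ parties.

The bound~\eqref{eq:HG} takes no account of the factorization of $D$, but the constructions depend on it heavily. For a prime power $D$, Reed--Solomon codes complete every family with $N\le D+1$. Recent work reaches $N\le 2D$ for odd prime powers~\cite{HZ}, and distances beyond $D+1$~\cite{McGuire}. Other dimensions are usually treated by tensor products, which are only as good as their weakest factor. If $D\equiv2\pmod 4$, one factor is a qubit code, and Eq.~\eqref{eq:HG} limits this method to $N\le6$ however large $D$ is.

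Going beyond products has mostly been a matter of individual cases. AME states are known for four parties of dimension six~\cite{Rather}, for seven parties in all dimensions $D\ge3$~\cite{Shi}, and for odd $N$ when $D$ is twice a large odd prime power~\cite{Pandya1}. Pandya~\cite{Pandya2} gave explicit thresholds on $D$ for eleven and thirteen parties. As noted there, a decomposition theorem of Keevash~\cite[Thm.~1.7]{KeevashII} yields AME states for each $N$ and all sufficiently large $D$, but gives no numerical bound. For the related problem of Steiner systems, the explicit bound of Ref.~\cite{KeevashShort} is doubly exponential when the strength is proportional to the block size.

In this article we show that the QMDS family with parameter $N$ is complete as soon as
\begin{equation}\label{eq:quantum}
 D\ge (2N)^{500N^3}\,.
\end{equation}
The same bound gives AME states for odd $N$. Both statements follow from a theorem on classical codes. An MDS code of length $n$ with $q^t$ words, which need not be linear, exists whenever
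\begin{equation}\label{eq:classical}
 q\ge (2n)^{4000t^3}\,.
\end{equation}
For $t=2$ such a code is a set of $n-2$ mutually orthogonal Latin squares. In that case a polynomial bound is the theorem of Chowla, Erd\H{o}s and Straus~\cite{CES}, and much better exponents than ours are known~\cite{Wilson}. For fixed $t\ge3$ we know of no earlier bound that is polynomial in $n$ and holds for all alphabets. We have not tried to optimize the constants.

The proof draws on several ideas from design theory. The recursive step adapts Wilson's construction~\cite{Wilson}; see Blanchard~\cite{Blanchard} for earlier constructions of higher strength. We start from a solution with signed multiplicities, as studied by Ray-Chaudhuri and Singhi~\cite{RS}. The algebraic template, and the splitting and pairing of signed words, follow Keevash~\cite{KeevashI,KeevashShort}. Treating exceptional symbols level by level resembles the cover-down step of Ref.~\cite{GKLO}, and subcode switching was used to embed codes in Ref.~\cite{Potapov}.

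What makes the bound small is that the template covers everything, so that no random packing is needed. All corrections are translates of $n^{O(t^3)}$ words under a nested sequence of Reed--Solomon codes. A single linear functional, the height, certifies that the translates do not collide.

Section~\ref{sec:quantum} passes from classical to quantum codes. Sections~\ref{sec:signed} and~\ref{sec:new} introduce signed codes and reduce the problem to one alphabet with a few extra symbols. Heights are defined in Section~\ref{sec:heights} and used in Section~\ref{sec:absorb} to absorb negative multiplicities. The codes with extra symbols are built in Section~\ref{sec:extra}, and the main theorems follow in Section~\ref{sec:main}. We conclude in Section~\ref{sec:conclusions}.

\section{QMDS codes from classical codes}\label{sec:quantum}

Write $[n]=\{1,\dots,n\}$. A \emph{word on} $I\subseteq[n]$ assigns a symbol to each position in $I$. An \emph{$s$-tuple} is a word on a set of $s$ positions, so a tuple remembers its positions. A word \emph{contains} its restrictions. An \emph{MDS code of strength $t$} is a set of words on $[n]$ in which every $t$-tuple over the alphabet is contained exactly once. It is also called an orthogonal array of index one.

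Vectors $\ket{\psi_y}\in(\mathbb C^D)^{\otimes n}$, indexed by $D^k$ labels $y$, span a pure $[\![n,k,d]\!]_D$ code if
\begin{equation}\label{eq:KL}
 \bra{\psi_y}E\ket{\psi_{y'}}=\delta_{yy'}\,\tr(E)/D^n
\end{equation}
for all operators $E$ acting on at most $d-1$ parties. This notation does not assume a stabilizer structure. A pure state is \emph{$t$-uniform} if all its $t$-party marginals are maximally mixed, and it is AME if $t=\lfloor n/2\rfloor$. The following connection is well known~\cite{GZ,HG}.

\begin{observation}\label{obs:quantum}
Let $C$ be an MDS code of length $N$ and strength $t\le N/2$ over $D$ symbols. Then $D^{-t/2}\sum_{c\in C}\ket c$ is $t$-uniform. If $N=2t$, there is a pure $[\![n,k,d]\!]_D$ code for all $d\ge2$ and $k=n-2d+2\ge0$ with $n+k=N$.
\end{observation}

\begin{proof}
Distinct codewords differ outside any $t$ positions. Each $t$-party marginal is therefore diagonal, and it is uniform by the MDS property.

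For the second claim note that $t=n-d+1=k+d-1$. For each word $y$ on the last $k$ positions, put
\[
\ket{\psi_y}=D^{-(d-1)/2}\sum_{(x,y)\in C}\ket x\,.
\]
Let $E$ act on a set $T$ of $d-1$ parties. Two codewords that agree on the other $t$ parties coincide. For fixed $y$, the restriction $x|_T$ takes every value once. This gives Eq.~\eqref{eq:KL}.
\end{proof}

MDS codes of strength $1$, $n-1$ and $n$ exist over every alphabet: take the repetition code, the zero-sum code over a cyclic group, and the full space. Until Section~\ref{sec:main} we fix $n$ and $t$ with $2\le t\le n-2$.

\section{Signed codes}\label{sec:signed}

A \emph{chain on $I$} is a finite formal sum $\Phi=\sum_x\Phi(x)[x]$ of words on $I$ with integer coefficients. We put $\|\Phi\|=\sum_x|\Phi(x)|$, and write $\Phi\ge0$ if no coefficient is negative. A set or list of words is identified with its formal sum. Define $\partial_s$ linearly by
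\[
 \partial_s[x]=\sum_{T\subseteq I,\ |T|=s}[x|_T]\,,
\]
and write $\Phi\equiv_s\Psi$ if $\partial_s\Phi=\partial_s\Psi$. This relation survives any substitution of symbols made position by position, whether injective or not.

Two MDS codes $A,A'$ of strength $s$ on the same symbols satisfy $A\equiv_sA'$. We call them the two \emph{halves} of a \emph{trade}. Distinct words in the same half share no $s$-tuple.

Let $J$ be an integer combination of $t$-tuples, and let $J_T$ be its part on the positions $T$. We call $J$ \emph{consistent} if, for every $S$ with $|S|\le t$, restricting the tuples of $J_T$ to $S$ gives the same combination $J_S$ for all $T\supseteq S$. Every $\partial_t\Phi$ is consistent, and the converse holds too.

\begin{lemma}\label{lem:integral}
Let $J$ be consistent and fix a symbol $0$. There is a chain $\Phi$ on $[n]$ with $\partial_t\Phi=J$ and $\|\Phi\|\le3^t\|J\|$. Each of its words is a restriction of a tuple occurring in $J$, padded with zeros.
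\end{lemma}

\begin{proof}
Take
\[
 \Phi=\sum_{|S|\le t}\sum_x J_S(x)\bigotimes_{i\in S}\big([x_i]-[0]\big)\otimes\bigotimes_{i\notin S}[0]\,.
\]
Restriction to a $t$-set $T$ kills the terms with $S\not\subseteq T$. By consistency, the other terms sum to
\[
\sum_xJ_T(x)\bigotimes_{i\in T}\big(([x_i]-[0])+[0]\big)=J_T\,.
\]
Finally, $\|\Phi\|\le\sum_T\sum_{S\subseteq T}2^{|S|}\|J_T\|=3^t\|J\|$.
\end{proof}

\section{Changing the alphabet}\label{sec:new}

Let $V$ be a set of \emph{ordinary} symbols and $Z$ a disjoint set of \emph{extra} symbols. A \emph{quota} assigns to each $z\in Z$ an integer $\mu_z\ge1$, with $\sum_z\mu_z\le t$. A word or tuple over $V\cup Z$ is \emph{admissible} if each $z$ occurs in it at most $\mu_z$ times. A \emph{$\mu$-code over $V$} is a set of admissible words on $[n]$ that contains every admissible $t$-tuple exactly once. For $Z=\varnothing$ this is an MDS code.

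The next construction is of Wilson's type. The quotas appear in it as multiplicities of roots.

\begin{proposition}\label{prop:wilson}
Suppose that a $\mu$-code over $V$ exists for every quota $\mu$. Let $p$ be a prime and $0\le u\le p-n$. Then there is an MDS code of length $n$ and strength $t$ over $p|V|+u$ symbols.
\end{proposition}

\begin{proof}
Choose distinct $\alpha_1,\dots,\alpha_n\in\mathbb F_p$, and a set $Y$ of $u$ further elements of $\mathbb F_p$. The alphabet is the disjoint union of $\mathbb F_p\times V$ and $Y$.

Let $f\in\mathbb F_p[X]$ be monic of degree $t$. Its roots in $Y$, with their multiplicities, form a quota. Take a code for this quota, and replace each ordinary symbol $v$ at position $i$ by $(f(\alpha_i),v)$. We claim that the union of these codes over all $f$ is MDS.

Consider a $t$-tuple with symbols $(\gamma_i,v_i)$ at the positions $i\in T$ and symbols from $Y$ elsewhere, where $z\in Y$ occurs $\nu_z$ times. It is contained in the code belonging to $f$ exactly when
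\[
 f(\alpha_i)=\gamma_i\quad(i\in T)
 \qquad\text{and}\qquad
 \prod_{z}(X-z)^{\nu_z}\ \text{divides}\ f\,,
\]
and then it is contained once. Since $|T|+\sum_z\nu_z=t$, the Chinese remainder theorem gives exactly one such monic $f$ of degree $t$.
\end{proof}

It remains to find one set $V$, of moderate size, that works for all quotas.

\section{Polynomial codes and heights}\label{sec:heights}

Let $\lambda$ be the power of two with $n<\lambda\le2n$, and let $F_0$ be the field with $\lambda$ elements. Let $F=F_0(\theta)$ be an extension of degree $4t$. Our ordinary symbols are the vectors of
\begin{equation}\label{eq:V}
 V=F^{6t^2}=F\oplus U\,,\qquad |V|=\lambda^{24t^3},
\end{equation}
where $F$ is identified with the first coordinate and $U$ is spanned by the others.

Choose distinct $a_1,\dots,a_n\in F_0$ and put $b_i=1/(a_i-\theta)$. For an $F$-vector space $W$, let
\[
 L_s(W)=\{(f(b_1),\dots,f(b_n)) : f\in W[X],\ \deg f<s\}\,.
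\]
These are nested MDS codes of strength $s$, with $L_0(W)=\{0\}$. We use the same notation for their restrictions to a set of positions.

For a set $T$ of $s\ge1$ positions, define
\[
 h_T(x)=\sum_{i\in T}\beta_{T,i}\,x_i\,,\qquad
 \beta_{T,i}=\prod_{l\in T\setminus\{i\}}(b_i-b_l)^{-1}.
\]
This is the coefficient of $X^{s-1}$ in the polynomial of degree less than $s$ that interpolates $x$ on $T$. In particular $h_T$ vanishes on $L_{s-1}(W)$. On $L_s(W)$ it does not depend on $T$, and we call its value the \emph{height} of the codeword.

The points $b_i$ serve two purposes. Up to scaling, the codes are defined over the small field $F_0$, so they have small subcodes. At the same time, a single coefficient of $h_T$ determines $T$ among the sets of its size.

\begin{lemma}\label{lem:points}
\begin{enumerate}
\item[(a)] After coordinate $i$ is divided by $b_i^{s-1}$, the code $L_s(W)$ consists of the words $(f(a_i))_i$ with $f\in W[X]$ and $\deg f<s$. The height of such a word is $f(\theta)$.
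\item[(b)] If $|T|=|T'|\le t+1$, $i\in T\cap T'$ and $\beta_{T,i}=\beta_{T',i}$, then $T=T'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write $\sum_{j<s}c_jb_i^j=b_i^{s-1}f(a_i)$ with $f=\sum_{j<s}c_j(X-\theta)^{s-1-j}$. Then $f(\theta)=c_{s-1}$.

For (b), use $b_i-b_l=b_i(a_l-a_i)/(a_l-\theta)$. The assumption gives
\[
\prod_{l\in T\setminus\{i\}}(a_l-\theta)=c\prod_{l\in T'\setminus\{i\}}(a_l-\theta)
\]
for some nonzero $c\in F_0$. Both sides are polynomials in $\theta$ over $F_0$ of degree at most $t$. Since $\theta$ has degree $4t$, they are the same polynomial and have the same roots.
\end{proof}

\section{Absorbing negative multiplicities}\label{sec:absorb}

We now show how to move all negative terms of a chain into the code $L_s(V)$, at different heights. An \emph{expression} is an element of $V$ plus an $F$-linear combination of variables. The latter is its \emph{linear part}. The variables will later receive random values in $V$.

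\begin{proposition}\label{prop:absorb}
Let $1\le s\le t$ and $I\subseteq[n]$ with $|I|>s$. Let $\Phi$ be a chain on $I$ over $V$ with $\partial_s\Phi\ge0$. There are lists $P$ and $K$ of words on $I$, with expressions as entries, such that the following hold.
\begin{enumerate}
\item[(a)] For all values of the variables, $\Phi\equiv_sP-K$ and every word of $K$ lies in $L_s(V)$. The two lists have at most $12\lambda^{6t^2+2t}\|\Phi\|$ members together.
\item[(b)] The heights of the members of $K$ have nonzero and pairwise different linear parts.
\item[(c)] Let $x,x'\in P$, and let $T,T'\subseteq I$ with $s<|T|=|T'|\le t$. Then $h_T(x)$ has a nonzero linear part. If $T\ne T'$, it differs from the linear part of $h_{T'}(x')$.
\end{enumerate}
\end{proposition}

\begin{proof}
We write $\equiv$ for $\equiv_s$. In the first two steps we use \emph{copies} of trades. In a copy, some symbols are renamed in a prescribed way, and every other pair of a position and a symbol gets a new variable. Thus each of these variables occurs at one position only. Entries from $V$ are called \emph{constants}.

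\emph{Step 1: splitting.}
Let $A=L_s(F)$, and let $M$ be the set of words $(f(b_i))_{i\in I}$ with $f\in F[X]$ monic of degree $s$. These codes form a trade. Write $\Phi$ as a sum of $\|\Phi\|$ terms $\pm[x]$. For each term take a separate copy in which the zero word is renamed $x$, and substitute
\[
 [x]\equiv M-(A\setminus\{0\})\,.
\]
Every resulting word has at most $s$ constants. Those with exactly $s$ come from the polynomials $\prod_{l\in T}(X-b_l)$, where $T\subseteq I$ and $|T|=s$. We call them \emph{petals}. A petal has the sign of its term, and its constants form the tuple $x|_T$. By Lemma~\ref{lem:points}(b), applied to the sets $T\cup\{i\}$, two different petals have no variable in common.

\emph{Step 2: pairing.}
The signed number of petals with a given tuple of constants is the coefficient of that tuple in $\partial_s\Phi$. It is nonnegative. Hence we can match each negative petal $y^-$ with its own positive petal $y^+$ having the same tuple of constants, say on $T$. The two petals come from different copies.

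Let $z$ be the word that is $0$ on $T$ and $1$ elsewhere. Take a copy of the trade $(A,z+A)$ in which the zero word is renamed $y^+$ and $z$ is renamed $y^-$. Substitute
\[
 [y^+]-[y^-]\equiv\big((z+A)\setminus\{z\}\big)-\big(A\setminus\{0\}\big)\,.
\]
We now have $\Phi\equiv P_0-N_0$ for two lists of words, each word having at most $s$ constants. The total number of words is at most
\[
2|F|^s(1+\lambda^s)\|\Phi\|\le4\lambda^{4t^2+t}\|\Phi\|\,.
\]
The list $N_0$ has three further properties.
\begin{enumerate}
\item[(i)] Each member has at most $s-1$ constants.
\item[(ii)] If two members share a variable, all their constants come from one word of $\Phi$.
\item[(iii)] No two members share an $s$-tuple.
\end{enumerate}
Property (i) holds because all negative petals are gone, and a negative word from Step 2 agrees with its $y^+$ in fewer than $s$ positions. For (ii), a variable created when splitting $x$ occurs only in that copy and in a Step 2 copy attached to a petal of $x$. A variable created in Step 2 occurs only in its own copy.

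For (iii), suppose that $w$ and $w'$ share an $s$-tuple $e$. By (i), $e$ contains a variable. Negative words of one copy lie in the same half, so $w$ and $w'$ come from different copies. Different copies from the same step share no variable. We may therefore assume that $w$ comes from splitting a term $\pm[x]$, and $w'$ from pairing $y^+$ with $y^-$. Exactly one of these two petals belongs to the copy of $w$, and that petal contains $e$. If it is $y^+$, then $w'$ and $y^+$ are distinct words in one half. If it is $y^-$, then the term is $-[x]$, and $w$ and $y^-$ are distinct words in the half $M$. Both cases are impossible.

These properties have the following consequence.
\begin{enumerate}
\item[(iv)] For $w\in N_0$ and $|T|=s$, the linear part of $h_T(w)$ is nonzero. It differs from that of $h_{T'}(w')$ for every other member $w'$ and every $s$-set $T'$.
\end{enumerate}
Indeed, by (i) some $w_i$ with $i\in T$ is a variable. If the linear parts agree, then $i\in T'$, $w_i'=w_i$ and $\beta_{T,i}=\beta_{T',i}$, so $T=T'$. Then $w$ and $w'$ have the same variables on $T$, and by (ii) the same constants. This contradicts (iii).

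\emph{Step 3: moving into the code.}
Treat each $w\in N_0$ separately, in the rescaled coordinates of Lemma~\ref{lem:points}(a). We identify a polynomial with its word of values at the $a_i$. Introduce new variables $\eta,\xi_0,\dots,\xi_{2t-1}$ for this $w$, and put
\[
G=\sum_{l<2t}\xi_lX^l\,.
\]
For $f\in F_0[X]$, define a word $w_f$ by
\[
 (w_f)_i=
 \begin{cases}
  w_i&\text{if }f(a_i)=0,\\
  G(a_i)+\big(f(a_i)-a_i^s\big)\eta&\text{otherwise}.
 \end{cases}
\]
This is a substitution of symbols, and it turns the zero polynomial into $w$. Let $M_0$ be the set of monic polynomials of degree $s$ over $F_0$. The trade between $M_0$ and the polynomials of degree less than $s$ gives
\begin{equation}\label{eq:step3a}
 -[w]\equiv\sum_{f\ne0,\ \deg f<s}[w_f]-\sum_{f\in M_0}[w_f]\,.
\end{equation}
For $f\in M_0$ let $R_f=\{i\in I:f(a_i)=0\}$, so that $|R_f|\le s$. Put
\[
 c_f=\sum_{l<s}\xi_lX^l+(f-X^s)\eta\,,\qquad
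 \varepsilon_i=w_i-G(a_i)+a_i^s\eta\,.
\]
Let $E_f$ be the $F_0$-span of $\xi_s,\dots,\xi_{2t-1}$ and of the $\varepsilon_i$ with $i\in R_f$. There are at most $2t$ generators. They are independent, because the coefficients of $\xi_0,\dots,\xi_{s-1}$ in the $\varepsilon_i$ form a Vandermonde matrix up to sign.

The entry of $w_f-c_f$ at $i$ is $\sum_{l\ge s}a_i^l\xi_l$, plus $\varepsilon_i$ if $i\in R_f$. It thus lies in $E_f$. As $u$ runs over the polynomials of degree less than $s$ with coefficients in $E_f$, the words $w_f+u$ and the words $c_f+u$ therefore form the halves of a trade. Hence
\begin{equation}\label{eq:step3b}
 -[w_f]\equiv\sum_{u\ne0}[w_f+u]-\sum_u[c_f+u]\,.
\end{equation}
Insert Eq.~\eqref{eq:step3b} into Eq.~\eqref{eq:step3a}. Let $K$ list all the words $c_f+u$, and let $P$ list $P_0$ and all the new positive words. Each $w$ has been replaced by at most $3\lambda^{2t^2+t}$ words, and each $c_f+u$ has degree less than $s$. This proves (a).

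\emph{Proof of (b).}
Write
\[
u=\sum_{l\ge s}\psi_l\xi_l+\sum_{i\in I}\varphi_i\varepsilon_i\,,
\]
where $\psi_l,\varphi_i\in F_0[X]$ have degree less than $s$, and $\varphi_i=0$ for $i\notin R_f$. The coefficients of the variables in $c_f+u$ are as follows:
\[
\begin{array}{l|l}
 \text{variable}&\text{coefficient}\\ \hline
 w_i\ \text{(if it is not a constant)}&\varphi_i\\
 \xi_l\ \ (l<s)&X^l-\sum_ia_i^l\varphi_i\\
 \xi_l\ \ (l\ge s)&\psi_l-\sum_ia_i^l\varphi_i\\
 \eta&f-X^s+\sum_ia_i^s\varphi_i
\end{array}
\]
Each coefficient is a polynomial over $F_0$ of degree less than $s$, so it is determined by its value at $\theta$. The linear part of the height therefore determines the whole table.

The first row gives all $\varph_i$ except at the at most $s-1$ constant positions. The second row is a Vandermonde system for the remaining ones. The last two rows then give the $\psi_l$ and $f$. So for a fixed $w$ the linear parts are pairwise different.

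Suppose now that a height involves none of $\xi_0,\dots,\xi_{s-1}$. By the second row, $\sum_{i\in R_f}g(a_i)\varphi_i=g$ for all $g$ of degree less than $s$. This forces $|R_f|=s$, with the $\varphi_i$ being the Lagrange polynomials of $R_f$. The variables of $w$ then enter the height exactly as they enter $h_{R_f}(w)$. By (iv), the linear part is nonzero. Different members of $N_0$ have different variables $\xi_l$, so their heights could have equal linear parts only if both are of this form. That is excluded by (iv) too.

\emph{Proof of (c).}
If $x\in P_0$, then $x|_T$ contains a variable $x_i$, which has coefficient $\beta_{T,i}$ in $h_T(x)$. For $x'\in P_0$, its coefficient in $h_{T'}(x')$ is $0$ or $\beta_{T',i}$. Lemma~\ref{lem:points}(b) settles this case.

Otherwise we may assume that $x=w_f+u$ for some $w$ and $f\ne0$, possibly with $u=0$. Since $|T|>s$, we have $h_T(x)=h_T(w_f)$. The part of this expression that involves the $\xi_l$ is
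\[
 \sum_{i\in T,\ f(a_i)\ne0}\beta_{T,i}\,b_i^{s-1}G(a_i)\,.
\]
The sum is nonempty, and any $2t$ of the forms $G(a_i)$ are linearly independent over $F$. So it is nonzero. Only words arising from the same $w$ contain these variables. For such a word $x'$, equal linear parts would give $\beta_{T,i}=\beta_{T',i}$ for some $i\in T\cap T'$, and hence $T=T'$.
\end{proof}

\section{Codes with extra symbols}\label{sec:extra}

\begin{proposition}\label{prop:extra}
For the space $V$ of Eq.~\eqref{eq:V}, a $\mu$-code over $V$ exists for every quota $\mu$.
\end{proposition}

We will first write down a signed solution, and then remove its negative terms in $t$ rounds. Some terminology is needed.

The \emph{pattern} $\pi$ of an admissible word or $t$-tuple is its restriction to the positions that carry extra symbols. Let $S(\pi)$ be this set of positions and $I(\pi)=[n]\setminus S(\pi)$. The \emph{rank} of the pattern, word or tuple is $t-|S(\pi)|$. A $t$-tuple of rank $s$ thus has $s$ ordinary symbols. There are at most $(n+1)^t\le\lambda^t$ patterns.

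A $t$-tuple contained in a word is \emph{principal} if it has the same pattern as the word. Otherwise it is \emph{secondary}, and it has larger rank than the word. We identify a word of pattern $\pi$ with its ordinary part on $I(\pi)$. A vector $g\in V^n$ acts on words and chains by a translation $\tau_g$ of the ordinary symbols.

For each pattern $\pi$, of rank $s$, we will choose a vector $v_\pi\in F^n$. The \emph{template words} of pattern $\pi$ are those with ordinary part in $v_\pi+L_s(V)$. Every admissible $t$-tuple $e$ is a principal tuple of exactly one template word, which we call $c(e)$.

If $e$ has pattern $\pi$ and ordinary positions $T\ne\varnothing$, its \emph{height} is $h_T(e-v_\pi)$. The height of a template word of positive rank is the common height of its principal tuples. For a word of rank $s$, translation by $L_s(V)$ preserves the heights of all secondary tuples. For a template word of rank $s\ge1$, translation by $L_{s-1}(V)$ also preserves its own height.

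\begin{proof}[Proof of Proposition~\ref{prop:extra}]
\emph{Choice of the templates.}
Take a template word of pattern $\rho$, and a secondary tuple of it with pattern $\pi$ and ordinary positions $T$. The height of this tuple is $h_T(v_\rho-v_\pi)$. For fixed $\pi$, different pairs $(\rho,T)$ give different linear forms in the entries of the vectors $v$. There are at most $\lambda^{2t}$ forms in all, and so fewer than $\lambda^{4t}=|F|$ pairs to separate. We can therefore choose the vectors so that, for each $\pi$, these heights are pairwise different.

\emph{A signed solution.}
For $0\le r\le t$, let $B_r$ be the sum of the template words of rank $r$ whose ordinary symbols lie in $F$. Let $J_r$ be the sum of the admissible $t$-tuples of rank $r$ whose ordinary symbols lie in $F$.

The coefficient of a tuple in $J_r$ depends only on its multiset of symbols, so $J_r$ is consistent. The principal tuples of $B_r$ sum to $J_r$, so $J_r-\partial_tB_r$ involves only ranks greater than $r$. Lemma~\ref{lem:integral} provides a chain $\Delta_r$ of admissible words of rank greater than $r$ with
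\begin{equation}\label{eq:local}
 \partial_t(B_r+\Delta_r)=J_r\,.
\end{equation}
Consider
\begin{equation}\label{eq:Omega}
 \Omega=\sum_{r=0}^t\ \sum_{g\in L_r(U)}\tau_g(B_r+\Delta_r)\,.
\end{equation}
The code $L_r(U)$ has strength $r$, and $V=F\oplus U$. Hence the translates of the $B_r$ give every template word once, and $\partial_t\Omega$ contains every admissible $t$-tuple once. It suffices to change the $\Delta_r$, keeping Eq.~\eqref{eq:local}, until $\Omega\ge0$.

\emph{The induction hypothesis.}
After round $s$, the part of each $\Delta_r$ of rank at most $s$ will be given as a list of \emph{added} words minus a list of \emph{removed} words. We do not cancel between the two lists. The \emph{translates} of a word listed for $\Delta_r$ are its images under $L_r(U)$. The \emph{placed} words are the template words of all ranks together with the translates of the added words, counted with multiplicity. We maintain two conditions.
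\begin{enumerate}
\item[(A)] The translates of the removed words, taken over all $r$, are pairwise distinct template words.
\item[(B)] Suppose that secondary tuples of two placed words $x,x'$ have the same pattern and the same height. Then the tuples occupy the same positions. Moreover, $x$ and $x'$ have the same pattern, and either both are template words or both are translates of added words.
\end{enumerate}
For $s=0$ the lists are empty, and (B) holds by the choice of the templates.

By (A), the part of $\Omega$ of rank at most $s$ consists of a set of template words together with the translates of the added words. Words of higher rank contain no tuple of rank at most $s$. So no two translates of added words share a principal tuple. Together with (B), this gives a third property.
\begin{enumerate}
\item[(C)] As $(x,e)$ runs over the placed words $x$ and their secondary tuples $e$, the template words $c(e)$ are pairwise distinct.
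\end{enumerate}
To see this, let $c(e)=c(e')$. The tuples then have the same pattern and height. By (B) they occupy the same positions, so $e=e'$. The words $x$ and $x'$ have the same pattern and agree in more ordinary positions than their rank, so they share a principal tuple. Since both are template words or both are translates of added words, they are the same placed word.

\emph{Round $s$, for $1\le s\le t$.}
Do the following for every $r<s$ and every pattern $\pi$ of rank $s$, with disjoint sets of variables.

Let $\Phi$ be the part of $\Delta_r$ of pattern $\pi$, viewed as a chain on $I(\pi)$. Let $e$ run, with multiplicity, over the tuples of pattern $\pi$ in the words of $B_r$ and in the words added to $\Delta_r$ in earlier rounds. Put $R=\sum_e[c(e)]$.

No tuple of pattern $\pi$ occurs in $J_r$. Removed words contribute to Eq.~\eqref{eq:local} with a minus sign, so $\partial_s\Phi+\sum_e[e]\ge0$. Therefore
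\[
\partial_s(\Phi+R)\ge0\,.
\]
Note that $|I(\pi)|=n-t+s>s$. Translate $\Phi+R$ by $-v_\pi$, apply Proposition~\ref{prop:absorb}, and translate back. We obtain
\[
 \Phi\equiv_s\Phi':=P-K-R\,,
\]
where $K$ consists of template words. Add to $\Delta_r$ the chain
\begin{equation}\label{eq:cycle}
 (\Phi'-\Phi)\otimes\bigotimes_{i\in S(\pi)}\big([\pi_i]-[0]\big)\,.
\end{equation}
Its restriction to a $t$-set that misses a position of $S(\pi)$ vanishes because of the factor at that position. Its restriction to a $t$-set containing $S(\pi)$ vanishes because $\Phi'\equiv_s\Phi$. So Eq.~\eqref{eq:local} is preserved.

The effect is to replace $\Phi$ by $\Phi'$, and otherwise to change only the coefficients of admissible words of rank greater than $s$. We declare the members of $P$ added, and those of $K$ and $R$ removed.

We now give the variables values in $V$, subject to two requirements.
\begin{enumerate}
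\item[(1)] For each $\pi$, the heights of the members of the lists $K$ are pairwise different, and different from the heights of the members of the lists $R$.
\item[(2)] Take a secondary tuple of a newly added word, and a secondary tuple of the same pattern in an added word or in a word of some $B_r$. Their heights differ, unless both words are newly added, the words have the same pattern, and the tuples occupy the same positions.
\end{enumerate}
In each case the two expressions to be separated have different linear parts. For (1) this follows from Proposition~\ref{prop:absorb}(b), and for (2) from Proposition~\ref{prop:absorb}(c). Here we also use that heights fixed before this round are constants, and that different pairs $(r,\pi)$ have disjoint variables.

For independent uniform values, each forbidden equality thus has probability $1/|V|$. We check below that at most $\lambda^{12t^3}=|V|^{1/2}$ heights are involved. By the union bound, suitable values exist.

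Requirement (2) preserves (B), because translates have the same secondary heights. To verify (A), note that $\tau_gc(e)=c(\tau_ge)$ for $g\in L_r(U)$. By (C) from the preceding round, the translates of the members of the lists $R$ are therefore pairwise distinct. Since $r<s$, translation preserves the height of a template word of rank $s$. By (1), the translates of a member of $K$ then differ from those of every other removed word. They also differ from one another, as $L_r(U)$ restricts injectively to $I(\pi)$. This completes the round.

\emph{Counting the words.}
Let $M_s$ be the total number of words in the $B_r$ and $\Delta_r$ after round $s$, counted with multiplicity and without cancellation. Recall that $\lambda\ge5$ and $t\ge2$. By Lemma~\ref{lem:integral},
\[
 M_0\le\lambda^t|F|^t\,(1+3^t\lambda^t)\le\lambda^{4t^2+3t}.
\]
In round $s$, the chains $\Phi$ have at most $M_{s-1}$ words in total, and the lists $R$ at most $\lambda^tM_{s-1}$. By Proposition~\ref{prop:absorb}(a), the chains $\Phi'$ have at most $25\lambda^{6t^2+3t}M_{s-1}$ words. Equation~\eqref{eq:cycle} costs a factor of at most $2^t$, so
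\[
 M_s\le27\cdot2^t\lambda^{6t^2+3t}M_{s-1}\le\lambda^{6t^2+5t}M_{s-1}\,.
\]
These bounds do not depend on the values of the variables. Each word contributes at most $\lambda^t$ heights, so the number of heights in any round is at most
\[
\lambda^{6t^3+9t^2+4t}\le\lambda^{12t^3},
\]
as claimed.

After round $t$, condition (A) gives $\Omega\ge0$. Since $\partial_t\Omega$ contains every admissible $t$-tuple exactly once, $\Omega$ is a $\mu$-code.
\end{proof}

\section{The existence of QMDS families}\label{sec:main}

To reach every alphabet size we need primes in short intervals. We use a theorem of Cully-Hugill~\cite{CH}: for every integer $a\ge1$ there is a prime between $a^{155}$ and $(a+1)^{155}$. Any result of this kind would do, with a different constant below.

\begin{theorem}[MDS codes over arbitrary alphabets]\label{thm:classical}
Let $1\le t\le n$. An MDS code of length $n$ and strength $t$ exists over every alphabet of size $q\ge(2n)^{4000t^3}$.
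\end{theorem}

\begin{proof}
We may assume $2\le t\le n-2$. Let $m=|V|$, so that $5^{192}\le m\le(2n)^{24t^3}$. Then $q\ge m^{160}$ and $m^4\ge1240^{155}$. Put $x=q/m$ and $y=x^{1/155}$, so that $y\ge1240m$.

There is a prime $p$ between $(\lfloor y\rfloor-1)^{155}$ and $\lfloor y\rfloor^{155}$. It satisfies
\[
 x\ge p\ge(y-2)^{155}\ge x\Big(1-\frac{310}{y}\Big)\ge x\Big(1-\frac1{4m}\Big).
\]
Hence $u=q-pm$ lies between $0$ and $x/4$. As $n\le x/2$, we get $u+n\le3x/4\le p$. Propositions~\ref{prop:wilson} and~\ref{prop:extra} now give a code over $pm+u=q$ symbols.
\end{proof}

\begin{theorem}[Complete QMDS families]\label{thm:quantum}
Let $N\ge2$, and let $D\ge(2N)^{500N^3}$ be any integer. Then there is an AME state of $N$ parties with local dimension $D$. If $N$ is even, there is a QMDS code $[\![n,k,d]\!]_D$ for all $d\ge2$ and $k=n-2d+2\ge0$ with $n+k=N$.
\end{theorem}

\begin{proof}
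Apply Theorem~\ref{thm:classical} with length $N$ and $t=\lfloor N/2\rfloor$, for which $4000t^3\le500N^3$. Then use Observation~\ref{obs:quantum}.
\end{proof}

These results can also be read for a fixed local dimension.

\begin{corollary}
Let $D\ge16$ be any integer.
\begin{enumerate}
\item[(a)] Every QMDS family with $N\le\frac18(\ln D/\ln\ln D)^{1/3}$ is complete.
\item[(b)] If $t\ge1$ and $2t\le n\le\frac12D^{1/(4000t^3)}$, there is a $t$-uniform state of $n$ parties that is a superposition of only $D^t$ computational basis states.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) we have $\ln(2N)\le\ln\ln D$, and hence $500N^3\ln(2N)\le\ln D$. Part (b) follows from Theorem~\ref{thm:classical} and Observation~\ref{obs:quantum}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Small prime factors of the local dimension obstruct product constructions of QMDS codes, however large the dimension is. They no longer obstruct general QMDS codes once $\ln D$ exceeds a constant multiple of $N^3\ln N$. From there on, every parameter set in the family is realized, and the largest $(d-1)$-uniform subspace of $n$ parties has dimension exactly $D^{n-2d+2}$.

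All our quantum codes come from classical MDS codes. They therefore do not settle the question of Huber and Grassl whether every QMDS code is related to a classical one. They do show that above the threshold~\eqref{eq:quantum} no other construction can reach additional QMDS parameters. The QMDS conjecture, which concerns lengths near $D^2$, is not affected.

A large gap remains between the quadratic bound~\eqref{eq:HG} and our threshold. Theorem~\ref{thm:classical} is polynomial in the length only at fixed strength. Our route to a QMDS code uses strength $n-d+1$, so it gives no polynomial bound even for $d=3$. We leave the following open.

\begin{researchproblem}
For each fixed $d$, is there a constant $c_d$ such that a QMDS code of length $n\ge2d-2$ and distance $d$ exists in every local dimension $D\ge n^{c_d}$?
\end{researchproblem}

\begin{thebibliography}{99}

\bibitem{Rains} E.~M. Rains, ``Nonbinary quantum codes,'' IEEE Trans. Inf. Theory \textbf{45}, 1827 (1999).

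\bibitem{HG} F.~Huber and M.~Grassl, ``Quantum codes of maximal distance and highly entangled subspaces,'' Quantum \textbf{4}, 284 (2020).

\bibitem{HZ} M.~Hontarenko and K.~\.Zyczkowski, ``Absolutely maximally entangled states for odd prime power local dimension,'' arXiv:2609.11796 (2026).

\bibitem{McGuire} G.~McGuire, ``Quantum MDS codes with $d>q+1$,'' arXiv:2612.17724 (2026).

\bibitem{Rather} S.~A. Rather, A.~Burchardt, W.~Bruzda, G.~Rajchel-Mieldzio\'c, A.~Lakshminarayan, and K.~\.Zyczkowski, ``Thirty-six entangled officers of Euler: Quantum solution to a classically impossible problem,'' Phys. Rev. Lett. \textbf{128}, 080507 (2022).

\bibitem{Shi} F.~Shi, X.~Zhang, Q.~Zhao, and L.~Li, ``Complete existence classification of seven-partite absolutely maximally entangled states,'' arXiv:2608.01011 (2026).

\bibitem{Pandya1} P.~Pandya, ``Explicit absolutely maximally entangled states in dimensions twice a prime power,'' arXiv:2611.17216 (2026).

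\bibitem{Pandya2} P.~Pandya, ``Absolutely maximally entangled states in composite dimensions beyond product constructions,'' arXiv:2612.00509 (2026).

\bibitem{KeevashII} P.~Keevash, ``The existence of designs II,'' arXiv:1802.05900 (2018).

\bibitem{KeevashShort} P.~Keevash, ``A short proof of the existence of designs,'' arXiv:2411.18291 (2024).

\bibitem{CES} S.~Chowla, P.~Erd\H{o}s, and E.~G. Straus, ``On the maximal number of pairwise orthogonal Latin squares of a given order,'' Canad. J. Math. \textbf{12}, 204 (1960).

\bibitem{Wilson} R.~M. Wilson, ``Concerning the number of mutually orthogonal Latin squares,'' Discrete Math. \textbf{9}, 181 (1974).

\bibitem{Blanchard} J.~L. Blanchard, ``A construction for orthogonal arrays with strength $t\ge3$,'' Discrete Math. \textbf{137}, 35 (1995).

\bibitem{RS} D.~K. Ray-Chaudhuri and N.~M. Singhi, ``On existence and number of orthogonal arrays,'' J. Combin. Theory Ser. A \textbf{47}, 28 (1988).

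\bibitem{KeevashI} P.~Keevash, ``The existence of designs,'' arXiv:1401.3665 (2014).

\bibitem{GKLO} S.~Glock, D.~K\"uhn, A.~Lo, and D.~Osthus, ``The existence of designs via iterative absorption: hypergraph $F$-designs for arbitrary $F$,'' Mem. Amer. Math. Soc. \textbf{284}, no.~1406 (2023).

\bibitem{Potapov} V.~N. Potapov, ``Embedding in MDS codes and Latin cubes,'' J. Combin. Des. \textbf{30}, 626 (2022).

\bibitem{GZ} D.~Goyeneche and K.~\.Zyczkowski, ``Genuinely multipartite entangled states and orthogonal arrays,'' Phys. Rev. A \textbf{90}, 022316 (2014).

\bibitem{CH} M.~Cully-Hugill, ``Primes between consecutive powers,'' J. Number Theory \textbf{247}, 100 (2023).

\end{thebibliography}

\end{document}
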